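# Completeness and Sharp Rates of Direct Shooting under State Constraints, from Qualification and Quadratic Growth

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The direct shooting method is studied for fixed-time Optimal Control Problems (OCPs) with $C^2$ data, a compact convex control set, terminal equalities and pure state inequalities. The optimal control is assumed to satisfy Robinson's constraint qualification and quadratic growth in $L^2$. Nothing is assumed about the order of the state constraints, their linear independence, or the number of junctions. We prove that the optimal control has a square-integrable derivative. We then consider splines of fixed degree on any mesh of size $h$ and global polynomials of degree about $1/h$, with the state constraints checked on any grid of spacing at most $h$. The resulting Nonlinear Programming (NLP) problem has local solutions with cost error $O(h^2)$ and control error $O(h)$ in $L^2$, and their costates converge to the set of optimal costates. Neither exponent can be raised, even for a convex problem with $C^\infty$ data. For interior controls satisfying a further observability condition of order $r$, the costate error in $L^1$ is $O(h^{1/r})$.**

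## I. INTRODUCTION

A direct method replaces an OCP by an NLP, and it is called complete when the dual variables converge together with the primal ones. Zhang and Huang [1] showed that the direct shooting method, which parameterizes only the control, carries an implicit costate, and that this costate converges if the control does. They gave no rate for the control and left path constraints to future work. The classical theory of control parameterization, surveyed in [2], gives convergence of the cost. Bourdin and Trélat [3] proved convergence of the states and costates for step controls, and also left running state constraints open. Recent work treats optimized step controls near smooth unconstrained minima [4] and the covector mapping for Bernstein methods [5].

Error estimates under state constraints usually rest on a rank condition. Each active constraint is differentiated until the control appears, and the resulting control gradients are required to be independent. For first-order constraints of this kind, Dontchev and Hager [6] obtained order one in $L^2$ for the Euler scheme, and Bonnans and Festa [7] obtained it in $L^\infty$ when the junctions are finite in number. Faster convergence is possible when the parameterization is split into analytic arcs [8]. Arguments that use only a Slater-type condition typically give order $1/2$ in the time step, as in the parabolic setting of [9].

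The regularity theory has the same limitation. The results of Hager [10], Galbraith and Vinter [11], Frankowska [12] and Bonnans [13] on Lipschitz or absolute continuity use an independence or inward pointing condition. Such conditions already fail for a wheeled vehicle that passes along an obstacle.

In this paper the rank condition is removed. Under constraint qualification and quadratic growth, the optimal control belongs to $H^1$ (Theorem 1). Under the same two assumptions, direct shooting has order two in the cost and order one in the control, for both the local and the global parameterization (Theorem 2), and it is complete (Theorem 3). To our knowledge, this regularity and these rates are new in the absence of a rank condition. Theorem 4 gives a rate for the costate under an additional assumption, which allows constraints of higher order.

Two averaging operations are used, and both preserve state inequalities up to second order. The first repeats the control rapidly within each cell, as in the chattering lemma [14]. It gives the regularity and the lower bound on the cost. The second averages the trajectory with a positive operator of Jackson or Schoenberg type [15][16], and it gives the upper bound. Positive operators have been used for obstacle problems in [17].

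Throughout, the terminal time is fixed and the differential equations are integrated exactly. The averaging tools are presented first. The regularity theorem, the error estimates and the costate mapping follow in turn, and two examples close the paper.

## II. PRELIMINARIES

The norm of $L^p(0,T)$ is written $\|\cdot\|_p$. The letter $C$ denotes constants independent of the discretization.

### A. Cell averages

A partition $\mathcal T$ is a finite subset of $[0,T]$ containing $0$ and $T$, and $|\mathcal T|$ is the length of its longest cell. The operator $P$ replaces a function by its mean on each cell. It is an orthogonal projection in $L^2$, and $\|u-Pu\|_2\to0$ as $|\mathcal T|\to0$.

**Lemma 1:** *If $\|u-Pu\|_2\le M|\mathcal T|$ for all sufficiently fine partitions, then $u\in H^1(0,T)$.*

*Proof.* For small $s>0$, take the two partitions whose interior nodes are the even and the odd multiples of $s$. For almost every $t$, the points $t$ and $t+s$ share a cell in one of them. Hence $\|u(\cdot+s)-u\|_{L^2(0,T-s)}\le 8Ms$, which is the difference quotient criterion for $H^1$. ■

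### B. The resolution of a parameterization

**Definition 1:** A finite-dimensional space $V$ of bounded functions on $[0,T]$ has *resolution* $h$ if there is a bounded measurable kernel $K(t,s)\ge0$ such that

i) $Kw:=\int_0^T K(\cdot,s)w(s)\,ds$ belongs to $V$ for every bounded measurable $w$;

ii) $\int_0^TK(t,s)\,ds=1$, $\int_0^TK(t,s)\,dt=1$ and $\int_0^TK(t,s)(t-s)^4ds\le h^4$;

iii) $G(t,s):=\int_0^tK(\tau,s)\,d\tau$ is nonincreasing in $s$.

The operator $K$ acts on vector functions componentwise. Put $Rw(t)=\int_0^t(Kw-w)\,ds$, so that $Rw(0)=Rw(T)=0$.

**Lemma 2:** *Whenever the right sides are finite,*

$$\|Kw-w\|_2^2\le\iint K(t,s)|w(s)-w(t)|^2\,ds\,dt\le3h^2\|\dot w\|_2^2, \tag{1}$$

$$\|Rw\|_\infty\le3h^2\|\dot w\|_\infty,\qquad \|Rw\|_1\le3h^2\|\dot w\|_1,\qquad \|Rw\|_\infty\le\sqrt6\,h\|w\|_\infty. \tag{2}$$

*There are probability measures $\sigma_t$ on $[0,T]$ such that, for every Lipschitz $y$,*

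$$y(t)+R\dot y(t)=\int y\,d\sigma_t,\qquad \int(s-t)^2d\sigma_t(s)\le6h^2. \tag{3}$$

*For each bounded $w$, $\|Kw-w\|_2\to0$ as $h\to0$, uniformly over the kernels.*

*Proof.* Let $[t,s]$ denote the segment between $t$ and $s$, in either order. By the fourth moment bound,

$$Q(\tau):=\iint_{\tau\in[t,s]}K(t,s)|t-s|\,ds\,dt\le\int_{\mathbb R}\min\Big(h,\frac{h^4}{|t-\tau|^3}\Big)dt=3h^2 .$$

Since $|w(s)-w(t)|^2\le|t-s|\int_{[t,s]}|\dot w|^2$, the double integral in (1) is at most $\int|\dot w|^2Q$. The first inequality in (1) is Jensen's.

Put $\Gamma(t,s)=G(t,s)-\mathbf 1_{s<t}$. Then $\int\Gamma(t,s)ds=0$, and $|\Gamma(t,s)|$ is the integral of $K(\tau,s)$ over those $\tau$ with $t\in[\tau,s]$. Thus

$$|Rw(t)|=\Big|\int\Gamma(t,s)\big(w(s)-w(t)\big)ds\Big|\le\iint_{t\in[\tau,s]}K(\tau,s)\Big(\int_{[\tau,s]}|\dot w|\Big)ds\,d\tau .$$

The right side is at most $Q(t)\|\dot w\|_\infty$, and its integral in $t$ is $\int|\dot w|Q$. This proves the first two bounds in (2).

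By iii), there is a probability measure with $\sigma_t((s,T])=G(t,s)$ for almost every $s$. Fubini's theorem gives the identity in (3), and the choice $y(s)=(s-t)^2$ gives the moment bound. Applying (3) to a primitive of $w$ gives the last bound in (2). Finally, $K$ is a contraction in $L^2$, so the last assertion follows from (1) by density. ■

### C. The local and the global parameterization

**Proposition 1:** *The splines of degree $d\ge0$ on any partition $\mathcal T$ have resolution $(d+1)|\mathcal T|$. The polynomials of degree at most $N\ge1$ have resolution $C_0T/N$, where $C_0$ is an absolute constant.*

*Proof.* It suffices to treat splines with simple interior knots, since repeating knots enlarges the space. Take the knot sequence $t_i$ with end knots of multiplicity $d+1$. Let $B_i$ be the B-splines, with supports $[t_i,t_{i+d+1}]$ and sum one. The points $\xi_i=(t_{i+1}+\dots+t_{i+d+1})/(d+1)$ run from $0$ to $T$, and

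$$\int B_i=\xi_i-\xi_{i-1},\qquad [\xi_{i-1},\xi_i]\subset[t_i,t_{i+d+1}].$$

Set $M_i=B_i/\int B_i$, and $K(t,s)=M_i(t)$ for $s\in[\xi_{i-1},\xi_i)$. This kernel vanishes for $|t-s|>(d+1)|\mathcal T|$, and i) and ii) follow. By the differentiation formula for B-splines [16], $\int_0^t(M_i-M_{i+1})$ is a B-spline of degree $d+1$. It is nonnegative, which gives iii).

For polynomials, rescale the interval to $[-1,1]$. We use convolution on the sphere, as in [18]. Let $M=\lceil N/5\rceil$ and

$$j(\cos\theta)=\Big(\frac{\sin(M\theta/2)}{\sin(\theta/2)}\Big)^{10},\qquad \kappa(z)=\kappa_0\int_{-1}^zj,$$

where $\kappa_0$ is chosen so that $2\pi\int_{-1}^1\kappa=1$. The polynomial $\kappa$ has degree at most $N$ and is nonnegative and nondecreasing on $[-1,1]$. We have $j(\cos\theta)\le\min(M,\pi/\theta)^{10}$, and $j(\cos\theta)\ge(2M/\pi)^{10}$ for $\theta\le1/M$. Hence $\int j(z)(1-z)dz\ge M^6/C$ and $\int j(z)(1-z)^3dz\le CM^2$. Integration by parts gives

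$$\int_{-1}^1\kappa(z)(1-z)^2dz\le CN^{-4}. \tag{4}$$

Define

$$K(t,s)=\int_0^{2\pi}\kappa\big(ts+\sqrt{1-t^2}\sqrt{1-s^2}\cos\theta\big)d\theta .$$

Only even powers of $\cos\theta$ contribute, so i) holds. The kernel is symmetric, and on the unit sphere of $\mathbb R^3$ we have $Kw(\omega_3)=\int\kappa(\omega\cdot\omega')w(\omega_3')d\omega'$. Since $(\omega_3-\omega_3')^4\le4(1-\omega\cdot\omega')^2$, the normalization and (4) give ii).

For iii), take unit vectors with $\omega_3'<\omega_3''$ and put $e=\omega'-\omega''$. Let $\omega^*$ be the reflection of $\omega$ in the plane $e^\perp$. Then

$$G(t,\omega_3')-G(t,\omega_3'')=\int_{\omega\cdot e>0}\big(\kappa(\omega\cdot\omega')-\kappa(\omega\cdot\omega'')\big)\big(\mathbf 1_{\omega_3<t}-\mathbf 1_{\omega_3^*<t}\big)d\omega .$$

On this hemisphere $\omega\cdot\omega'>\omega\cdot\omega''$ and $\omega_3^*>\omega_3$, so both factors are nonnegative. ■

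### D. The multiplier rule

**Lemma 3** [19][20]: *Let $\bar u$ locally minimize $J$ subject to $u\in\mathcal W$ and $\Psi(u)\in\mathcal C$. Here $J$ and $\Psi$ are $C^1$ maps of Banach spaces, $\mathcal W$ is closed and convex, and $\mathcal C$ is a closed convex cone. Suppose*

$$0\in\operatorname{int}\big(\Psi(\bar u)+\Psi'(\bar u)(\mathcal W-\bar u)-\mathcal C\big). \tag{5}$$

*Then there is a continuous linear functional $\ell$, nonpositive on $\mathcal C$, such that $\ell\Psi(\bar u)=0$ and $(J'(\bar u)+\ell\Psi'(\bar u))(v-\bar u)\ge0$ for all $v\in\mathcal W$.*

## III. THE OPTIMAL CONTROL UNDER STATE CONSTRAINTS

### A. OCP definition

Let $U\subset\mathbb R^m$ be compact and convex, and let $\mathcal U$ be the set of measurable controls $u:[0,T]\to U$.

**Problem 1:** Minimize over $u\in\mathcal U$

$$J(u)=\varphi(x(T))+\int_0^TL(x,u,t)\,dt$$

subject to

$$\dot x=f(x,u,t),\quad x(0)=x_0,\quad g(x(T))=0,\quad c_j(x(t),t)\le0\quad(0\le t\le T,\ 1\le j\le l).$$

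Here $x\in\mathbb R^n$, $g$ has $q\ge0$ components, and all data are of class $C^2$.

We suppose that the trajectories $x[u]$, $u\in\mathcal U$, exist on $[0,T]$ and lie in one bounded set. After a cutoff, the data and their first two derivatives may then be taken bounded. Gronwall's inequality shows that $x[u]$ and $J(u)$ are Lipschitz functions of $u\in\mathcal U$ in the $L^1$ norm.

Let $\hat u$ be feasible, with state $\hat x$ and cost $\hat J$. Write $A(t)=f_x$ and $B(t)=f_u$ along this pair, and let $y[w]$ solve $\dot y=Ay+Bw$, $y(0)=0$.

**Assumption 1** (qualification): There are $v_0,\dots,v_q\in\mathcal U$ such that the points $g_x\,y[v_i-\hat u](T)$ are the vertices of a simplex with $0$ in its interior, and

$$c_j(\hat x(t),t)+c_{j,x}^{\mathrm T}\,y[v_i-\hat u](t)<0\quad\text{for all }i,j,t .$$

This is Robinson's condition (5) for Problem 1, with the state constraints regarded as a map into continuous functions. It implies $c_j(x_0,0)<0$.

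**Assumption 2** (quadratic growth): There is $\alpha>0$ such that $J(u)\ge\hat J+\alpha\|u-\hat u\|_2^2$ for all feasible $u$ in an $L^2$ neighborhood of $\hat u$.

Assumption 2 holds at the minimizer of a convex problem whose cost is strongly convex in the control. For nonlinear problems, quadratic growth is the usual conclusion of second-order sufficient conditions [21].

Let $H=L+\lambda^{\mathrm T}f$. Consider a trajectory, a vector $\pi\in\mathbb R^q$, and finite nonnegative measures $\mu_j$ concentrated on its contact sets $\{t:c_j(x(t),t)=0\}$. The associated *costate* is the solution of

$$\lambda(t)=\varphi_x+g_x^{\mathrm T}\pi+\int_t^TH_x\,ds+\sum_j\int_{(t,T]}c_{j,x}\,d\mu_j . \tag{6}$$

The derivative of $J+\pi^{\mathrm T}g+\sum_j\int c_j\,d\mu_j$ in a direction $w$ is then $\int H_u^{\mathrm T}w\,dt$. Denote by $\Lambda$ the set of pairs $(\hat\pi,\hat\lambda)$ obtained from (6) along $(\hat x,\hat u)$ that satisfy

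$$\int_0^TH_u(\hat x,\hat u,\hat\lambda,t)^{\mathrm T}(v-\hat u)\,dt\ge0\quad\text{for all }v\in\mathcal U. \tag{7}$$

These are the optimal multipliers and costates, and they need not be unique. When $H$ is convex in $u$, (7) is Pontryagin's minimum condition.

In the proofs, $X=(x,t,\int_0^tL)$ denotes the extended state. It satisfies an autonomous equation $\dot X=F(X,u)$, and $J$, $g$ and $c_j$ are regarded as functions of $X$.

### B. Restoration of feasibility

Measure the infeasibility of a control by

$$E(u)=|g(x(T))|+\max_{j,t}\big(c_j(x(t),t)\big)_+ .$$

Let $E_{\mathcal T}(u)$ be the same quantity with $t$ restricted to $\mathcal T$. We need the following uniform version of Robinson's stability theorem [19].

**Lemma 4:** *Under Assumption 1 there are $\rho_0,C>0$ with the following property. Let $\mathcal W\subset\mathcal U$ be convex and contain controls $w_i$ with $\|w_i-v_i\|_2\le\rho_0$, $i=0,\dots,q$. For every $u\in\mathcal W$ with $\|u-\hat u\|_2\le\rho_0$, there is a feasible $u'\in\mathcal W$ with $\|u'-u\|_\infty\le CE(u)$.*

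*Proof.* Let $a_i(\xi)$ be the barycentric coordinates of $\xi$ in the simplex. Put $v(\xi)=\sum a_i(\xi)v_i$ and $w(\xi)=\sum a_i(\xi)w_i$. For some $\beta>0$ the simplex contains the ball $|\xi|\le\beta$, and on this ball

$$g_x\,y[v(\xi)-\hat u](T)=\xi,\qquad c_j(\hat x,t)+c_{j,x}^{\mathrm T}y[v(\xi)-\hat u]\le-\beta. \tag{8}$$

Suppose $E(u)>0$ and put $s=2E(u)/\beta$. Then $s\le C\rho_0\le1$ for small $\rho_0$. Let $x_\xi$ be the state of the control $u+s(w(\xi)-u)\in\mathcal W$. Differentiating along this segment and applying Gronwall's inequality gives

$$\big\|x_\xi-x[u]-s\,y[v(\xi)-\hat u]\big\|_\infty\le Cs\rho_0 .$$

If $\rho_0$ is small enough, it follows that

$$c_j(x_\xi,t)\le(1-s)E(u)-s\beta+Cs\rho_0\le0,$$

and that $g(x_\xi(T))=s\xi+s\,e(\xi)$, with $e$ continuous and $|e|\le\beta/2+C\rho_0\le\beta$. Brouwer's theorem gives a point with $\xi=-e(\xi)$. The corresponding control is feasible. ■

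### C. The growth inequality on a grid

Fix a partition with $|\mathcal T|=\delta$. For $u\in\mathcal U$, let $u^k\in\mathcal U$ be the control that consists, on each cell, of $k$ consecutive copies of $u$ restricted to that cell, each compressed in time by the factor $k$.

**Lemma 5:** *As $k\to\infty$,*

$$\|u^k-\hat u\|_2^2\to D(u)^2:=\|u-Pu\|_2^2+\|Pu-\hat u\|_2^2 .$$

*The upper limits of $|J(u^k)-J(u)|$ and of $E(u^k)-E_{\mathcal T}(u)$ are at most $C(\delta^2+\delta\|u-Pu\|_2)$.*

*Proof.* The first statement holds because $\|u^k\|_2=\|u\|_2$ and $u^k\to Pu$ weakly.

On a cell $[a,b]$, let $\bar F(\cdot)$ be the mean of $F(\cdot,u(s))$ over $s\in[a,b]$. Let $Z$ solve $\dot Z=\bar F(Z)$ cell by cell, with $Z(0)=X(0)$. The integral of $F(Z,u^k)-\bar F(Z)$ over each of the $k$ subcells is $O(k^{-2})$. By Gronwall's inequality, $X[u^k]\to Z$ uniformly.

We compare $Z$ with $X=X[u]$ at the nodes. With $X_a=X(a)$, Taylor's formula gives

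$$X(b)=X_a+(b-a)\bar F(X_a)+\int_a^b\!\!\int_a^sF_X(X_a,u(s))F(X_a,u(\tau))\,d\tau\,ds+O((b-a)^3).$$

The flow of $\bar F$ from $X_a$ has the same expansion, with $\frac12(b-a)^2(\bar F_X\bar F)(X_a)$ in place of the double integral. Each of these two terms equals

$$\tfrac12(b-a)^2(F_XF)(X_a,Pu)+O\Big((b-a)\int_a^b|u-Pu|\Big).$$

The flow of $\bar F$ over the cell has Lipschitz constant $e^{C(b-a)}$. Summing the local errors, we obtain

$$\max_{t\in\mathcal T}|Z(t)-X(t)|\le C(\delta^2+\delta\|u-Pu\|_2).$$

Within a cell, $c_j(Z(t))$ has a uniformly bounded second derivative. It therefore exceeds the larger of its two end values by at most $C\delta^2$. Both estimates follow. ■

**Proposition 2:** *Under Assumptions 1 and 2 there are $\rho,\delta_0,C>0$ such that, for $u\in\mathcal U$ with $\|u-\hat u\|_2\le\rho$ and $|\mathcal T|\le\delta_0$,*

$$\frac\alpha8\|u-\hat u\|_2^2\le\frac\alpha4D(u)^2\le J(u)-\hat J+CE_{\mathcal T}(u)+C|\mathcal T|^2. \tag{9}$$

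*Proof.* Apply Assumption 2 to the control supplied by Lemma 4 with $\mathcal W=\mathcal U$. For some $\rho_1>0$, this gives

$$\frac\alpha2\|v-\hat u\|_2^2\le J(v)-\hat J+CE(v)\qquad(v\in\mathcal U,\ \|v-\hat u\|_2\le\rho_1).$$

Since $D(u)^2\le2\|u-\hat u\|_2^2+3\|\hat u-P\hat u\|_2^2$, we have $D(u)<\rho_1$ when $\rho$ and $\delta_0$ are small. Take $v=u^k$ and let $k\to\infty$. By Lemma 5,

$$\frac\alpha2D(u)^2\le J(u)-\hat J+CE_{\mathcal T}(u)+C\delta^2+C\delta D(u).$$

Young's inequality absorbs the last term. The first inequality in (9) follows from the triangle inequality. ■

### D. The regularity theorem

**Theorem 1:** *A feasible control $\hat u$ belongs to $H^1(0,T)$ in each of the following cases.*

*i) Assumptions 1 and 2 hold.*

*ii) For some costate $\lambda$ given by (6) along $(\hat x,\hat u)$, some $\alpha>0$ and almost every $t$,*

$$H(\hat x,v,\lambda,t)\ge H(\hat x,\hat u,\lambda,t)+\alpha|v-\hat u(t)|^2\quad\text{for all }v\in U. \tag{10}$$

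*Proof.* In case i), put $u=\hat u$ in (9) and apply Lemma 1.

In case ii), let $\zeta_j(t)=c_j(\hat x(t),t)$. Take $t<t'$ in a cell $[a,b]$ of length $\delta$, and put $\Delta=\hat u(t')-\hat u(t)$. Add (10) at $t$ with $v=\hat u(t')$ to (10) at $t'$ with $v=\hat u(t)$. For almost every such pair,

$$2\alpha|\Delta|^2\le\big(\lambda(t)-\lambda(t')\big)^{\mathrm T}\big(f(\hat x(t),\hat u(t'),t)-f(\hat x(t),\hat u(t),t)\big)+C\delta|\Delta| .$$

For $\tau\in(t,t']$, the product of $c_{j,x}(\hat x(\tau),\tau)$ with this difference of values of $f$ is $\dot\zeta_j(t')-\dot\zeta_j(t)+O(\delta)$. Hence (6) gives

$$\alpha|\Delta|^2\le C\delta^2+\sum_j\int_{(t,t']}\big(\dot\zeta_j(t')-\dot\zeta_j(t)+C\delta\big)d\mu_j(\tau).$$

Integrate over $a<t<t'<b$. The left side becomes $\alpha\delta\int_a^b|\hat u-P\hat u|^2$. On the right, $\zeta_j(\tau)=0$ for $\mu_j$-almost every $\tau$, and for such $\tau$

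$$\int_a^\tau\!\!\int_\tau^b\big(\dot\zeta_j(t')-\dot\zeta_j(t)\big)dt'dt=(\tau-a)\zeta_j(b)+(b-\tau)\zeta_j(a)\le0 .$$

Thus $\int_a^b|\hat u-P\hat u|^2\le C\delta^2\big(\delta+\sum_j\mu_j((a,b))\big)$. Sum over the cells and apply Lemma 1. ■

## IV. SOLUTION WITH THE DIRECT SHOOTING METHOD

### A. The transformed NLP

Let $V$ have resolution $h$, and put $\mathcal W=V^m\cap\mathcal U$. Let $S\subset[0,T]$ be a closed set containing a partition $\mathcal T$ with $|\mathcal T|\le h$. The set $S$ may be a finite grid unrelated to $V$, or the whole interval.

**Problem 2:** Minimize $J(u)$ over $u\in\mathcal W$, subject to $g(x[u](T))=0$ and $c_j(x[u](t),t)\le0$ for $t\in S$ and $1\le j\le l$.

Since $U$ is closed and convex, $K$ maps $\mathcal U$ into $\mathcal W$.

### B. A nearly feasible parameterized control

**Lemma 6:** *If $\hat u$ is feasible and belongs to $H^1$, then $v=K\hat u$ satisfies*

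$$\|v-\hat u\|_2\le Ch,\qquad |J(v)-\hat J|+E(v)\le Ch^2 .$$

*Proof.* The first bound is (1). Let $X=X[\hat u]$, so that $\dot X\in H^1$, and define

$$Z(t)=X(t)+R\dot X(t)=\int X\,d\sigma_t .$$

Then $Z=X$ at both ends, $\dot Z=K\dot X$, and $\|Z-X\|_1\le Ch^2$ by (2). Expand $c_j$ at $Z(t)$ and integrate against $\sigma_t$. The linear term vanishes, so by (3)

$$c_j(Z(t))\le\int c_j(X(s))\,d\sigma_t(s)+C\int|X(s)-Z(t)|^2d\sigma_t(s)\le Ch^2 .$$

It remains to show that $\|X[v]-Z\|_\infty\le Ch^2$.

Put $\eta(t)=\int K(t,s)\big(|s-t|^2+|\hat u(s)-\hat u(t)|^2\big)ds$. Then $\|\eta\|_1\le Ch^2$ by (1), and $|v-\hat u|^2\le\eta$. Expanding $F$ at $(X(t),\hat u(t))$, we get

$$\dot Z=F+F_X(KX-X)+F_u(v-\hat u)+O(\eta),$$

$$F(Z,v)=F+F_u(v-\hat u)+O(\eta+|Z-X|).$$

The matrix $F_X(X(t),\hat u(t))$ is absolutely continuous, and $\|RX\|_\infty\le Ch^2$. Integration by parts therefore gives $\int_0^tF_X(KX-X)\,ds=O(h^2)$. Consequently

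$$Z(t)=X(0)+\int_0^tF(Z,v)\,ds+O(h^2)$$

uniformly in $t$, and Gronwall's inequality completes the proof. ■

### C. The error estimates

**Theorem 2:** *Let Assumptions 1 and 2 hold. There are $\rho,h_0,C>0$, independent of $V$ and $S$, such that for $h\le h_0$ the cost attains a minimum over the feasible points of Problem 2 in the ball $\|u-\hat u\|_2\le\rho$. Every such minimizer $\tilde u$, with state $\tilde x$, is a local solution of Problem 2 and satisfies*

$$|J(\tilde u)-\hat J|\le Ch^2,\qquad \|\tilde u-\hat u\|_2+\|\tilde x-\hat x\|_\infty\le Ch,\qquad E(\tilde u)\le Ch^{3/2}. \tag{11}$$

*Proof.* Take $\rho$ from Proposition 2. By Theorem 1, Lemma 6 applies. For small $h$, Lemma 4 applies to $u=K\hat u$ with $w_i=Kv_i$. It yields $u'\in\mathcal W$, feasible for Problem 1, with

$$\|u'-\hat u\|_2\le Ch,\qquad J(u')\le\hat J+Ch^2. \tag{12}$$

The set over which we minimize is thus nonempty. It is compact because $V$ is finite-dimensional, and every minimizer satisfies $J(\tilde u)\le\hat J+Ch^2$.

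Since $E_{\mathcal T}(\tilde u)=0$, inequality (9) gives $J(\tilde u)\ge\hat J-Ch^2$, $D(\tilde u)\le Ch$ and $\|\tilde u-\hat u\|_2\le Ch$. The state estimate follows. Moreover, $\tilde u$ is interior to the ball, so it is a local solution.

On a cell of $\mathcal T$, compare $\tilde x$ with the trajectory that starts at the same point and uses the constant control $P\tilde u$. They differ by at most $Ch^{1/2}\|\tilde u-P\tilde u\|_2\le Ch^{3/2}$. Along the second trajectory, $c_j$ has a bounded second derivative and end values at most $Ch^{3/2}$. This proves the last bound. ■

**Remark 1:** For polynomials of degree $N$, a grid of $N+1$ equally spaced points suffices for the cost error $O(N^{-2})$. Neither clustering of the points nor oversampling is needed.

**Remark 2:** Let $f$ be affine in $u$ and let $L_{uu}$ be uniformly positive definite. If a global minimizer satisfies Assumption 1, then Lemma 3 gives (7) and hence (10). Thus $\hat u\in H^1$, and (12) holds without Assumption 2. With $S=[0,T]$, the optimal values of Problems 1 and 2 then differ by $O(h^2)$.

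## V. THE COSTATE MAPPING

### A. The convergence theorem

Multipliers of Problem 2 at $\tilde u$ consist of a vector $\tilde\pi$ and nonnegative measures $\tilde\mu_j$, concentrated on the active points of $S$, whose costate (6) satisfies

$$\int_0^T\tilde H_u^{\mathrm T}(v-\tilde u)\,dt\ge0\quad\text{for all }v\in\mathcal W,\qquad \tilde H_u=H_u(\tilde x,\tilde u,\tilde\lambda,t). \tag{13}$$

For finite $S$, the masses of $\tilde\mu_j$ are the Karush-Kuhn-Tucker multipliers of the NLP. The costate $\tilde\lambda$ is the implicit costate of [1], with a jump added at each active point.

**Theorem 3:** *Let Assumptions 1 and 2 hold, and let $\tilde u$ be as in Theorem 2. For small $h$, multipliers exist, and all of them satisfy*

$$|\tilde\pi|+\sum_j\tilde\mu_j([0,T])\le C,\qquad \sup_{v\in\mathcal U}\int_0^T\tilde H_u^{\mathrm T}(\tilde u-v)\,dt\le Ch. \tag{14}$$

*The set $\Lambda$ is nonempty, and for every $1\le p<\infty$,*

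$$\inf_{(\hat\pi,\hat\lambda)\in\Lambda}\big(|\tilde\pi-\hat\pi|+\|\tilde\lambda-\hat\lambda\|_p\big)\to0\quad\text{as }h\to0,$$

*uniformly in the choice of $V$, $S$, $\tilde u$ and the multipliers.*

*Proof.* Let $\tilde y_\xi$ solve the linearized equation along $\tilde u$, with input $Kv(\xi)-\tilde u$. By Lemma 2 and (11), $\tilde y_\xi\to y[v(\xi)-\hat u]$ uniformly. For small $h$ and $|\xi|\le\beta$, (8) gives

$$|g_x(\tilde x(T))\tilde y_\xi(T)-\xi|\le\beta/2,\qquad c_j(\tilde x,t)+c_{j,x}(\tilde x,t)^{\mathrm T}\tilde y_\xi\le-\beta/2 .$$

By Brouwer's theorem, the values $g_x\tilde y_\xi(T)$ cover a neighborhood of zero. Hence (5) holds for Problem 2, and multipliers exist.

In (13) take $v=Kv(\xi)$ with $\xi=-\beta\tilde\pi/|\tilde\pi|$, or $\xi=0$ if $\tilde\pi=0$. Since $\int c_j\,d\tilde\mu_j=0$, we obtain

$$0\le C-\frac\beta2|\tilde\pi|-\frac\beta2\sum_j\tilde\mu_j([0,T]).$$

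This is the first bound in (14). By (6), the functions $\tilde\lambda$ are uniformly bounded and have uniformly bounded variation.

Since $\hat u\in H^1$, the same is true of $\phi(t)=H_u(\hat x,\hat u,\tilde\lambda,t)$. Also $\|\tilde H_u-\phi\|_2\le Ch$ by (11). For $v\in\mathcal U$, apply (13) to $Kv$, integrate by parts and use (2):

$$\int\tilde H_u^{\mathrm T}(\tilde u-v)\,dt\le\int\tilde H_u^{\mathrm T}(Kv-v)\,dt\le Ch-\int(Rv)^{\mathrm T}d\phi\le Ch .$$

Finally, take any sequence of discretizations and multipliers with $h\to0$. Along a subsequence, $\tilde\pi\to\hat\pi$ and $\tilde\mu_j\to\hat\mu_j$ weakly as measures. Then $\hat\mu_j\ge0$ and $\int c_j(\hat x,t)d\hat\mu_j=0$, so $\hat\mu_j$ is concentrated on the contact set. Let $\hat\lambda$ be the associated costate.

The coefficients $f_x$ and $L_x$ converge in $L^1$, so the transition matrices converge uniformly. Solving (6) by variation of constants shows that $\tilde\lambda(t)\to\hat\lambda(t)$ at every $t$ that is not an atom of some $\hat\mu_j$. By boundedness, the convergence also holds in $L^p$. The limit of (14) is (7), and so $(\hat\pi,\hat\lambda)\in\Lambda$. As the sequence was arbitrary, the assertion follows. ■

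### B. The rate for the costate

A rate is obtained when the constraint multipliers can be observed through $H_u$. The next assumption is used only for this purpose.

**Assumption 3:** The continuous control $\hat u$ takes its values in the interior of $U$. The contact set of each constraint is covered by the interiors, relative to $[0,T]$, of finitely many disjoint closed intervals. List all these intervals as $I_a=[t_a^-,t_a^+]$, with $I_a$ belonging to constraint $j(a)$. They satisfy the following two conditions.

i) On $I_a$ there are Lipschitz vectors $Y_a^1=c_{j(a),x}(\hat x,t),Y_a^2,\dots,Y_a^{r_a}$, scalars $\gamma_a^i$ of bounded variation with $\inf|\gamma_a^i|>0$, and a bounded measurable vector $d_a$, such that almost everywhere

$$\dot Y_a^i+A^{\mathrm T}Y_a^i=\gamma_a^iY_a^{i+1}\quad(i<r_a), \tag{15}$$

$$(Y_a^i)^{\mathrm T}Bd_b=\begin{cases}1,&(a,i)=(b,r_b),\\0,&\text{otherwise,}\end{cases}\qquad\text{on }I_a\cap I_b. \tag{16}$$

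ii) Let $T_1=\max_at_a^+$, with $T_1=0$ if there is no contact, and let $\Phi$ be the transition matrix of $A$. If $B(t)^{\mathrm T}\Phi(T,t)^{\mathrm T}g_x^{\mathrm T}\pi=0$ on $(T_1,T)$, then $\pi=0$.

Condition ii) is void without terminal constraints. For smooth data, condition i) follows from the classical rank condition of any order. One takes $\gamma_a^i=1$, lets $Y_a^i$ be the state gradient of the $(i-1)$-th time derivative of the constraint, and obtains $d_a$ from a right inverse.

**Theorem 4:** *Let Assumptions 1, 2 and 3 hold, and put $r=\max_ar_a$, with $r=1$ if there is no contact. Then $\Lambda$ consists of one pair, and for small $h$ the multipliers of Theorem 3 satisfy*

$$|\tilde\pi-\hat\pi|\le Ch,\qquad \|\tilde\lambda-\hat\lambda\|_1\le Ch^{1/r}.$$

*Proof.* Fix any pair in $\Lambda$, with measures $\hat\mu_j$. Put $e=\tilde\lambda-\hat\lambda$ and $\nu_j=\tilde\mu_j-\hat\mu_j$. Since $\hat u$ is interior, (7) gives $H_u(\hat x,\hat u,\hat\lambda,t)=0$, so that $\phi=B^{\mathrm T}e$. In (14) take $v=\hat u-\epsilon\phi/|\phi|$ with a fixed small $\epsilon>0$, and $v=\hat u$ where $\phi=0$. Together with (11), this yields

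$$\|B^{\mathrm T}e\|_1\le Ch. \tag{17}$$

For small $h$, the measures $\nu_j$ are concentrated on the corresponding intervals $I_a$. No left end $t_a^-$ is a contact point of constraint $j(a)$. Hence $\nu_{j(a)}$ also vanishes on a margin $[t_a^-,t_a^-+\vartheta]\subset I_a$, with $\vartheta>0$ independent of $h$. Subtracting the two equations (6), we have uniformly in $t$

$$e(t)=g_x^{\mathrm T}(\tilde\pi-\hat\pi)+\int_t^TA^{\mathrm T}e\,ds+\sum_a\int_{(t,T]\cap I_a}Y_a^1d\nu_{j(a)}+O(h).$$

On $(T_1,T)$ this gives $e=\Phi(T,t)^{\mathrm T}g_x^{\mathrm T}(\tilde\pi-\hat\pi)+O(h)$. By (17) and condition ii), $|\tilde\pi-\hat\pi|\le Ch$.

We next use iterated primitives of the measures, as in the alternative form of the optimality conditions [22]. On $I_a$ define

$$z_a^1(t)=\nu_{j(a)}((t,t_a^+]),\qquad z_a^{i+1}(t)=\int_t^{t_a^+}\gamma_a^iz_a^i\,ds,$$

and extend these functions by zero. Put $\bar e=e-\sum_{a,i}z_a^iY_a^i$. After integration by parts, the intermediate terms cancel by (15), leaving

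$$\bar e(t)=\int_t^T\Big(A^{\mathrm T}\bar e+\sum_az_a^{r_a}\big(\dot Y_a^{r_a}+A^{\mathrm T}Y_a^{r_a}\big)\Big)ds+\sum_{a:\,t_a^->t}\ \sum_i(z_a^iY_a^i)(t_a^-)+O(h).$$

By (16), $|z_a^{r_a}|\le C(|\bar e|+|B^{\mathrm T}e|)$. On the margin of $I_a$, the vector $(z_a^i)_i$ solves a fixed homogeneous linear differential equation. A solution whose last component vanishes identically is zero. Equivalence of norms in finite dimension therefore gives

$$\sum_i|z_a^i(t_a^-)|\le C\int_{t_a^-}^{t_a^-+\vartheta}|z_a^{r_a}|\,ds .$$

With (17), it follows that $|\bar e(t)|\le Ch+C\int_t^T|\bar e|$. Hence $\|\bar e\|_\infty\le Ch$ and $\|z_a^{r_a}\|_1\le Ch$.

It remains to estimate the other $z_a^i$. Fix $a$, and put $n_0=1$ and $n_i=\|z_a^i\|_1$. On $I_a$ we use the elementary interpolation inequality

$$\|\dot z\|_1\le C\big(s^{-1}\|z\|_1+s\operatorname{Var}\dot z\big),\qquad 0<s\le|I_a|,$$

which follows by comparing $\dot z$ with a difference quotient on subintervals of length about $s$. By (14) and the definition of the primitives, $\operatorname{Var}(\gamma_a^iz_a^i)\le C(n_{i-1}+n_i)$. Thus, for small $s$,

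$$n_i\le C(s^{-1}n_{i+1}+s\,n_{i-1}),\qquad 1\le i<r_a .$$

Put $\theta=h^{1/r_a}$, $b_i=n_i/\theta^i$ and $s=\epsilon\theta$. Then $b_0=1$, $b_{r_a}\le C$, and

$$b_i\le C(\epsilon^{-1}b_{i+1}+\epsilon b_{i-1})\quad\text{for every }0<\epsilon\le1 .$$

Induction on $i$, with a small fixed $\epsilon$ at each step, gives $b_i\le C(1+b_{i+1})$. All $b_i$ are therefore bounded, and $\|e\|_1\le Ch^{1/r}$. The estimates hold for every pair in $\Lambda$, so that pair is unique. ■

## VI. ILLUSTRATIVE EXAMPLES

The first example shows that the regularity in Theorem 1, and the control and cost exponents in Theorem 2, cannot be improved.

**Example 1:** On $[0,2]$, with $U=[-2,2]$, minimize

$$J=-x(2)+\frac12\int_0^2u^2dt\quad\text{subject to}\quad\dot x=b(t)u,\quad x(0)=0,\quad x(t)\le\psi(t).$$

To define $b$ and $\psi$, put for $k\ge1$

$$t_k=1-2^{-k},\quad s_k=2^{-k-3},\quad a_k=2^{-k^2},\quad \ell_k=2^{-5k^3},\quad \Delta_k=[t_k,t_k+\ell_k].$$

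Take smooth functions $\chi$ and $\theta$ with values in $[0,1]$. Let $\chi=1$ on $[-1,1]$, with support in $(-2,2)$. Let $\theta(0)=1$ and $\theta=0$ on $[1/4,2]$. The functions $\chi_k(t)=\chi((t-t_k)/s_k)$ have disjoint supports in $(3/8,1)$.

Let $w$ be the absolutely continuous function with $w(0)=0$, slope $2^{-k}/\ell_k$ on $\Delta_k$ and slope zero elsewhere, so that $w(2)=1$. Define

$$b=\theta+\sum_k(2^ka_k\ell_k)^{1/2}\chi_k,\qquad \hat u=bw,\qquad \hat x=x[\hat u],$$

$$\psi=\hat x+\theta+\frac12\sum_ka_k\chi_k\operatorname{dist}(t,\Delta_k)^2 .$$

On $[t_k-s_k,t_k+s_k]$ the function $\psi$ is quadratic, with $\ddot\psi=a_k$, and on the rest of the support of $\chi_k$ it is smooth. The $i$-th derivatives of $b$ and $\dot\psi$ on that support are $O(a_k^{1/2}s_k^{-i})$, which tends to zero as $k\to\infty$. Both functions vanish on $[1/4,2]$ outside these supports. Thus $b$ and $\psi$ are of class $C^\infty$.

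The control $\hat u$ is feasible, and $\psi=\hat x$ on each $\Delta_k$. Integration by parts gives

$$J(u)-J(\hat u)=\frac12\|u-\hat u\|_2^2+\int_0^2(\psi-x[u])\,dw, \tag{18}$$

so Assumption 2 holds. Assumption 1 holds with $v_0=\hat u-\theta$, because $x[v_0](t)-\psi(t)\le-\theta(t)-\int_0^t\theta^2<0$.

Across $\Delta_k$ the optimal control rises by $(2^{-k}a_k\ell_k)^{1/2}=\ell_k^{1/2+o(1)}$. It is therefore not Hölder continuous with any exponent above $1/2$. In particular, it belongs to no $H^s$ with $s>1$ and to no $W^{1,p}$ with $p>2$.

Consider splines of a fixed degree on the uniform mesh of size $2\ell_k$. On the cell $[t_k,t_k+2\ell_k]$, the control $\hat u$ is a constant plus a rescaled copy of $\min(t,1)$, $0\le t\le2$. By scaling, its $L^2$ distance from the splines is at least $\ell_k^{1+o(1)}$.

For global polynomials, suppose the distance were $O(N^{-s})$ with $1<s<3/2$. The Legendre coefficients of $\hat u$ would satisfy $\sum_{N<i\le2N}|\hat u_i|\le CN^{1/2-s}$. On $[1/2,3/2]$ the orthonormal Legendre polynomials of $[0,2]$ are uniformly bounded, and the derivative of the $i$-th is $O(i)$ [23]. Summation over dyadic blocks would make $\hat u$ Hölder continuous there with exponent $s-1/2$, a contradiction.

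Thus, for neither parameterization is the control error $O(h^s)$ with $s>1$. When $S=[0,2]$, (18) shows that the cost error is not $O(h^{2s})$ either.

**Example 2:** Consider the wheeled vehicle

$$\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2,\qquad L=\tfrac12|u|^2 .$$

It must satisfy $c(x_1,x_2)\le0$, where $c$ is smooth and $\nabla c\ne0$ on $\{c=0\}$. Suppose the constraint is inactive at both ends. By Remark 2, every global minimizer satisfying Assumption 1 has a control in $H^1$.

We have $\dot c=u_1\psi(x)$, where $\psi=c_{x_1}\cos x_3+c_{x_2}\sin x_3$. At a contact with $\hat u_1\ne0$ we must have $\psi=0$. The control gradient $(\psi,0)$ of $\dot c$ then vanishes, and the classical rank condition fails. Theorems 2 and 3 still apply whenever Assumptions 1 and 2 hold.

If $\hat u_1\neq0$ at every contact, then $|\psi_{x_3}|=|\nabla c|\ne0$ there. Equations (15) and (16) hold near the contact set with

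$$Y^1=c_x,\qquad Y^2=\psi_x,\qquad \gamma^1=\hat u_1,\qquad d=(0,1/\psi_{x_3})^{\mathrm T}.$$

Here $\gamma^1$ has bounded variation by Theorem 1. Under the remaining hypotheses of Theorem 4, the costate error is $O(h^{1/2})$ in $L^1$.

## VII. CONCLUSION

For fixed-time problems with pure state constraints, constraint qualification and quadratic growth make the direct shooting method complete near the optimal solution. The same two assumptions force the optimal control into $H^1$. They give the sharp orders two for the cost and one for the control, with splines or global polynomials and with the constraints checked only on a grid.

The results concern local solutions of the NLP and do not assert that a given solver finds them. Mixed control-state constraints are not treated, and the exponent $1/r$ in Theorem 4 is not claimed to be optimal.
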